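# Identifying Average Treatment Effects with Pairwise Projected Instrumental Variables

Claude

*Autonomous unpublished manuscript*

**Abstract.** The projected instrumental variable theorem of Chen and Cui (2026) identifies the average treatment effect when all violations of instrument validity lie in one known subspace and the effect enters the outcome regression through a function of the covariates alone. We remove both restrictions. For any finite family of candidate violation spaces, each with its own space of effect modifiers, we give a necessary and sufficient identification condition and a min–max formula. When $\gamma$ of $d$ instruments are valid, first-stage interactions of order two can replace those of order $d-\gamma+1$. The invalid instruments may even modify the effect arbitrarily. Under a single-index first stage with generic coefficients, two valid binary instruments, or one valid instrument among continuous ones, then suffice for every $d$. This holds for every strictly increasing analytic link except the logistic, for which a valid majority is necessary. When no instrument is valid, we determine how much effect modification can generically be allowed. Under bridge and nuisance-rate conditions, a debiased estimator gives root-$n$ inference without any separation between valid and invalid instruments.

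**Keywords:** Average treatment effect, Bridge function, Effect modification, Invalid instrumental variable, Schwarzian derivative, Union of subspaces

## 1 Introduction

### 1.1 Background

A valid instrumental variable (IV), together with a no-interaction condition, identifies the average treatment effect (ATE) under unmeasured confounding (Wang and Tchetgen Tchetgen, 2018; Chen et al., 2025; Dong et al., 2025). An analyst with several candidate instruments seldom knows which are valid. In linear models with a constant effect, majority and plurality rules resolve this uncertainty (Kang et al., 2016; Guo et al., 2018).

A second approach uses nonlinearity of the first stage. Guo et al. (2022) project out a prescribed violation space. Zhang et al. (2025) use products of instruments when direct effects are linear. Sun et al. (2023) allow arbitrary direct effects of the invalid instruments. They assume that $\gamma$ of $d$ instruments are valid and that the first stage has an interaction of order at least $d-\gamma+1$. All three papers work with a constant effect.

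The closest work is the projected IV (PIV) framework of Chen and Cui (2026). Their Theorem 1 identifies the ATE when the violations belong to a known subspace $\mathcal S$ and the propensity score stays away from $\mathcal S$. Its application to invalid instruments has two limitations. Uncertainty about the valid set is handled by taking the span of all possible violations, so an interaction of order $d-\gamma+1$ is again required. Moreover, their Assumption 5.3 forbids the invalid instruments from modifying the average effect. They propose invalid PIVs as a topic for further study.

### 1.2 Our contributions

We replace $\mathcal S$ by a finite family of candidates, only one of which has to be correct, and we let the effect depend on the instruments. Theorem 1 characterizes identification in this model. Theorem 2 gives a formula that contains Theorem 1 of Chen and Cui as a special case. Theorems 3 and 4 give root-$n$ inference and a lower bound. The main work lies in deciding when the identification condition holds, with the following results.

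| Setting | Chen and Cui (2026) | This paper |
|---|---|---|
| $\gamma$ valid instruments, effect not modified by the instruments | An interaction of order at least $d-\gamma+1$ is required | Exact condition; interactions of order two suffice (Theorem 5) |
| $\gamma$ valid instruments, no restriction on the others | Not covered | For a non-logistic link, $\gamma=2$ suffices generically, and $\gamma=1$ with continuous instruments (Theorem 6) |
| No valid instrument, violations of order at most $d-\gamma$ | The effect depends on covariates only | Generically, the effect may have order $\gamma-1$ in the instruments, and order $d-1$ if each has at least $2d$ levels (Theorem 7) |

Several tools have precedents. Comparing subspaces two at a time is the injectivity criterion of Lu and Do (2008), and a related comparison appears in Kang et al. (2016). Combining pairwise estimators through a minimum and a maximum is taken from Juditsky and Nemirovski (2020), who build on Cai and Low (2004). Kang et al. (2022) take unions of confidence sets over candidate valid sets. The functional equation behind Theorem 6 is of a type studied on intervals by Lundberg (1999). We need, and prove, a version on a $3\times4$ grid.

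Sections 2 and 3 treat identification, and Section 4 treats estimation. Section 5 contains the results on invalid instruments. Section 6 relates them to existing methods, and Section 7 states limitations. All proofs are in the Appendix.

### 1.3 Notation

We observe $n$ independent copies of $O=(X,Z,A,Y)$, with covariates $X$, instruments $Z=(Z_1,\dots,Z_d)$, treatment $A\in\{0,1\}$ and outcome $Y=Y(A)$. The potential outcomes are square-integrable. Write
$$\Delta=Y(1)-Y(0),\qquad \psi=\mathbb E[\Delta],\qquad \pi=\mathbb E[A\mid Z,X],\qquad \xi=\mathbb E[Y\mid Z,X].$$
The *design* is the law of $(X,Z,A)$. For $\nu\subseteq\{1,\dots,d\}$, the subvectors $Z_\nu$ and $Z_{-\nu}$ collect the coordinates inside and outside $\nu$. The $L_2$ norm is $\|\cdot\|_2$ and the Euclidean norm is $|\cdot|$. As in Chen and Cui (2026), a *proper Hilbert subspace* is a closed subspace of $L_2(Z,X)$ that contains $L_2(X)$ and is stable under multiplication by bounded functions of $X$.

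## 2 Pairwise projected IV framework

### 2.1 Toy examples

Let $X$ be empty and let $Z$ be uniform on $\{-1,1\}^d$, with $d\ge3$. Suppose that $\pi=\frac12+c\sum_{j<k}Z_jZ_k$ for a small $c>0$. Suppose also that $\xi=s(Z)+\pi\psi$, where $s$ is free of one unknown coordinate and otherwise arbitrary.

A weight orthogonal to every such $s$ is a multiple of $Z_1\cdots Z_d$. This product is uncorrelated with $A$, so the PIV formula is unavailable. However, $\theta_{jk}=\mathbb E[Z_jZ_kY]/c$ equals $\psi$ whenever $j$ or $k$ is the valid coordinate. The symmetric array $(\theta_{jk})$ thus has a row and a column equal to $\psi$, and
$$\psi=\min_j\max_{k\ne j}\theta_{jk}.$$

Effect modification raises a new difficulty. Let $d=2$, let $Z$ be bounded, and let $\pi=\operatorname{expit}(Z_1+Z_2)$, where $\operatorname{expit}(t)=1/(1+e^{-t})$. Then
$$\pi e^{-Z_2}=e^{Z_1}-\pi e^{Z_1}.$$
The left side is an outcome regression in which $Z_1$ is valid and the effect is $e^{-Z_2}>0$. The right side is one in which $Z_2$ is valid and the effect is $-e^{Z_1}<0$. Even the sign of the ATE is undetermined. Theorem 6 shows that this failure is special to the logistic link.

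### 2.2 Candidate spaces

**Definition 2.1.** Let $\mathcal S$ and $\mathcal T$ be proper Hilbert subspaces. We call $Z$ an $(\mathcal S,\mathcal T)$-PIV if

(a) $\mathbb E[Y(0)\mid Z,X]\in\mathcal S$;

(b) some $\tau^o\in\mathcal T$ satisfies $\mathbb E[\tau^o\mid X]=\mathbb E[\Delta\mid X]$ and $\mathbb E[A(\Delta-\tau^o)\mid Z,X]\in\mathcal S$.

Condition (b) holds, for example, if $\mathbb E[\Delta\mid Z,X]\in\mathcal T$ and $\operatorname{Cov}(A,\Delta\mid Z,X)\in\mathcal S$. Enlarging either space weakens the definition.

The choice $\mathcal T=L_2(X)$ gives exactly the $\mathcal S$-PIV of Chen and Cui. In that case $\tau^o=\mathbb E[\Delta\mid X]$. Their covariance condition reads $\mathbb E[qA(\Delta-\tau^o)\mid X]=0$ for all $q\in\mathcal S^\perp$. It is equivalent to (b) because $\mathcal S^\perp$ is stable under multiplication by bounded functions of $X$.

**Definition 2.2.** Let $\mathcal C=\{(\mathcal S_\lambda,\mathcal T_\lambda):\lambda=1,\dots,M\}$. We call $Z$ a $\mathcal C$-PIV if it is an $(\mathcal S_{\lambda_0},\mathcal T_{\lambda_0})$-PIV for at least one unknown $\lambda_0$.

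Since $Y=Y(0)+A(\Delta-\tau^o)+A\tau^o$, a $\mathcal C$-PIV satisfies
$$\xi=s^o+\pi\tau^o,\qquad s^o\in\mathcal S_{\lambda_0},\quad\tau^o\in\mathcal T_{\lambda_0},\qquad\psi=\mathbb E[\tau^o].\tag{2.1}$$

### 2.3 Identification

Put $\mathcal S_{\lambda\mu}=\mathcal S_\lambda+\mathcal S_\mu$ and $\mathcal T_{\lambda\mu}=\mathcal T_\lambda+\mathcal T_\mu$. Here and below, $\lambda=\mu$ is allowed.

**Definition 2.3.** The design is *pairwise relevant* if, for all $\lambda,\mu$, all $s\in\mathcal S_{\lambda\mu}$ and all $\tau\in\mathcal T_{\lambda\mu}$,
$$s+\pi\tau=0\ \text{a.s.}\quad\Longrightarrow\quad\mathbb E[\tau]=0.$$
It is *pairwise complete* if the same equation forces $\tau=0$ a.s. For a single candidate we simply say *complete*.

We say that the ATE is *identified at a design* if any two $\mathcal C$-PIV causal laws with that design and the same law of $O$ have the same ATE. As in Theorem 1 of Chen and Cui, this guarantee covers every outcome distribution in the model.

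**Theorem 1 (Identification).** *The ATE is identified at a design if and only if the design is pairwise relevant. In that case $\psi=\mathbb E[\tau]$ for every $\lambda$ and every $(s,\tau)\in\mathcal S_\lambda\times\mathcal T_\lambda$ with $\xi=s+\pi\tau$.*

The condition involves sums of two candidate spaces, which can be much smaller than the sum of all $M$.

## 3 An inverse problem view

A *pairwise bridge* is a function $q_{\lambda\mu}=q_{\mu\lambda}\in L_2(Z,X)$ such that
$$\mathbb E[q_{\lambda\mu}(s+A\tau)]=\mathbb E[\tau]\qquad\text{for all }s\in\mathcal S_{\lambda\mu},\ \tau\in\mathcal T_{\lambda\mu}.\tag{3.1}$$
Let $\omega_{\lambda\mu}$ be the least constant such that $|\mathbb E[\tau]|\le\omega_{\lambda\mu}\|s+\pi\tau\|_2$ on these spaces, with $\omega_{\lambda\mu}=\infty$ if there is none. Put $\omega=\max_{\lambda,\mu}\omega_{\lambda\mu}$.

**Proposition 1 (Existence of a bridge).** *Equation (3.1) has a solution if and only if $\omega_{\lambda\mu}<\infty$. The smallest norm of a solution is then $\omega_{\lambda\mu}$.*

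**Theorem 2 (Bridge identification).** *If $Z$ is a $\mathcal C$-PIV and $\omega<\infty$, then for any choice of pairwise bridges,*
$$\psi=\min_\lambda\max_\mu\mathbb E[q_{\lambda\mu}Y].\tag{3.2}$$

Take $M=1$ and $\mathcal T=L_2(X)$. The normalized weight $q$ in Theorem 1 of Chen and Cui lies in $\mathcal S^\perp$ and satisfies $\mathbb E[qA\mid X]=1$. It is therefore a bridge, and (3.2) reduces to their formula.

## 4 Semiparametric analysis

### 4.1 Debiased estimator

We use cross-fitting with a fixed number of equal folds (Chernozhukov et al., 2018). For each unordered pair $\{\lambda,\mu\}$ and each fold, fit $\hat s\in\mathcal S_{\lambda\mu}$, $\hat\tau\in\mathcal T_{\lambda\mu}$ and $\hat q$ on the other folds. On the held-out fold, evaluate
$$\hat\varphi=\hat\tau+\hat q\,(Y-\hat s-A\hat\tau).$$
Let $\hat\theta_{\lambda\mu}$ and $\hat\sigma_{\lambda\mu}^2$ be the sample mean and variance of the resulting $n$ values. With $z_\alpha$ the $1-\alpha/(2M)$ standard normal quantile, define
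$$\hat\psi=\min_\lambda\max_\mu\hat\theta_{\lambda\mu},\qquad
\mathrm{CI}=\bigcup_\lambda\bigcap_\mu\Big[\hat\theta_{\lambda\mu}-\frac{z_\alpha\hat\sigma_{\lambda\mu}}{\sqrt n},\ \hat\theta_{\lambda\mu}+\frac{z_\alpha\hat\sigma_{\lambda\mu}}{\sqrt n}\Big].$$

### 4.2 Asymptotic theory

We keep $M$ fixed and let the law of the data, including $\lambda_0$, vary with $n$. Put $\epsilon=Y-s^o-A\tau^o$.

**Assumption 4.1.** There are constants $c,C>0$ and bridges $q_\mu=q_{\lambda_0\mu}$ such that the following hold for every $\mu$ and every fold.

(a) We have $|\tau^o|\le C$, $\mathbb E[\epsilon^4\mid Z,X]\le C$ and $\sigma_\mu^2:=\operatorname{Var}(\tau^o+q_\mu\epsilon)\ge c$. The variables $q_\mu^2$ are uniformly integrable along the sequence of laws.

(b) The fits for $\{\lambda_0,\mu\}$ satisfy $|\hat s-s^o|+|\hat\tau-\tau^o|\le C$. The errors $e_1=\|\hat q-q_\mu\|_2$ and $e_2=\|\hat s-s^o\|_2+\|\hat\tau-\tau^o\|_2$ are $o_p(1)$, and $e_1e_2=o_p(n^{-1/2})$.

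**Theorem 3 (Root-$n$ inference).** *Let $Z$ be a $\mathcal C$-PIV and let Assumption 4.1 hold. Then $\hat\sigma:=\max_\mu\hat\sigma_{\lambda_0\mu}=\max_\mu\sigma_\mu+o_p(1)=O_p(1)$. With probability at least $1-\alpha-o(1)$,*
$$\psi\in\mathrm{CI},\qquad|\hat\psi-\psi|\le\frac{z_\alpha\hat\sigma}{\sqrt n},\qquad\sup_{t\in\mathrm{CI}}|t-\psi|\le\frac{2z_\alpha\hat\sigma}{\sqrt n}.$$

Nothing is assumed about pairs of incorrect candidates. An incorrect candidate may also fit the data arbitrarily closely, so the result does not rely on consistent selection.

With bridges of smallest norm, the error bound has order $\omega\sqrt{\log(2M/\alpha)/n}$. The next result shows that the factor $\omega/\sqrt n$ is unavoidable. It parallels the role of representers in Severini and Tripathi (2012).

**Theorem 4 (Lower bound).** *Fix a design and a number $w\in(0,\omega)$. For each $n$ there are two $\mathcal C$-PIV laws with this design, and with $Y-\xi$ standard normal, such that every estimator $\tilde\psi$ satisfies*
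$$\Pr\{|\tilde\psi-\psi|\ge w/(2\sqrt n)\}\ge1/4$$
*under at least one of them. In both laws, $s^o$ and $\tau^o$ are $n^{-1/2}$ times fixed functions.*

In particular, uniform root-$n$ estimation is impossible if some pair has no bridge.

### 4.3 Nuisance function estimation

Suppose that $Z$ takes $N$ values. Suppose also that $\mathcal S_{\lambda\mu}$ and $\mathcal T_{\lambda\mu}$ consist of the square-integrable functions whose sections $z\mapsto f(z,x)$ lie in fixed subspaces of $\mathbb R^N$, with basis matrices $B_1$ and $B_2$. Put
$$G(u)=[\,B_1,\ \operatorname{diag}(u)B_2\,],\qquad u\in\mathbb R^N.\tag{4.1}$$

**Proposition 2 (Plug-in nuisances).** *Suppose that, for known $c,C>0$, we have $|Y|\le C$ and $\Pr(Z=z\mid X)\ge c$ for all $z$. Suppose also that $|G(\pi(\cdot,X))v|\ge c|v|$ a.s. for all $v$ and all pairs. If $\Pr(Z=\cdot\mid X)$, $\pi$ and $\xi$ are estimated with $L_2$ errors $o_p(n^{-1/4})$, then there are bounded bridges and plug-in fits satisfying Assumption 4.1(b).*

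Thus three ordinary regressions supply the nuisances for all pairs.

## 5 Application to invalid IV

### 5.1 Identifying assumptions

Throughout this section, $d\ge2$ and the following support condition holds. It allows dependent instruments.

**Assumption 5.1 (Product support).** The law of $(Z,X)$ has the same null sets as a product probability measure $Q=Q_1\otimes\cdots\otimes Q_d\otimes P_X$. The support of $Q_j$ has $m_j\in\{2,3,\dots,\infty\}$ points.

**Definition 5.1.** A set $\nu$ is *valid* if, for some latent variable $U$,

(a) $Z_\nu\perp\!\!\!\perp U\mid Z_{-\nu},X$;

(b) $Y(a)\perp\!\!\!\perp(A,Z_\nu)\mid U,Z_{-\nu},X$ for $a=0,1$;

(c) either $\Pr(A=1\mid Z,U,X)=b(U,Z_{-\nu},X)+c(Z,X)$ for bounded $b$ and $c$, or $\mathbb E[\Delta\mid U,Z_{-\nu},X]$ does not depend on $U$.

These are the usual conditions for $Z_\nu$, with $(Z_{-\nu},X)$ as covariates. The remaining instruments may be confounded, act directly on the outcome and modify the effect. Chen and Cui additionally require a *$Z$-invariant effect*, meaning $\mathbb E[\Delta\mid Z_{-\nu},X]=\mathbb E[\Delta\mid X]$.

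Write $\mathcal L_\nu=L_2(Z_{-\nu},X)$ and, for $1\le\gamma\le d$,
$$\mathcal C_\gamma=\{(\mathcal L_\nu,\mathcal L_\nu):|\nu|=\gamma\},\qquad\mathcal C_\gamma^{\rm inv}=\{(\mathcal L_\nu,L_2(X)):|\nu|=\gamma\}.$$

**Proposition 3.** *(a) If some valid set has at least $\gamma$ elements, then $Z$ is a $\mathcal C_\gamma$-PIV. If the effect is also $Z$-invariant, then $Z$ is a $\mathcal C_\gamma^{\rm inv}$-PIV.*

*(b) Suppose that bounded $s_\nu,\tau_\nu\in\mathcal L_\nu$ and $s_{\nu'},\tau_{\nu'}\in\mathcal L_{\nu'}$ satisfy $s_\nu+\pi\tau_\nu=s_{\nu'}+\pi\tau_{\nu'}$ and $\mathbb E[\tau_\nu]\ne\mathbb E[\tau_{\nu'}]$. Then two causal laws with the given design and with binary $Y$ and $U$ have the same law of $O$ but different ATEs. The set $\nu$ is valid in the first, and $\nu'$ is valid in the second.*

The counterexamples below are bounded. By part (b), those concerning valid sets persist under the full conditions of Definition 5.1.

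A *hierarchy* $\mathcal K$ is a nonempty collection of subsets of $\{1,\dots,d\}$ that is closed under taking subsets. Define
$$\mathcal H(\mathcal K)=\overline{\textstyle\sum_{K\in\mathcal K}L_2(Z_K,X)}.$$
The sets disjoint from $\nu$ give $\mathcal L_\nu$. The sets of size at most $k$ give the functions *of order $k$*. The space $\mathcal S_\gamma$ of Chen and Cui consists of the functions of order $d-\gamma$.

### 5.2 Causal identification with a $Z$-invariant effect

Let $E_j$ denote integration over $z_j$ with respect to $Q_j$. The Hoeffding decomposition of the propensity score is
$$\pi=\sum_K\pi_K,\qquad\pi_K=\prod_{j\in K}(I-E_j)\prod_{j\notin K}E_j\,\pi.$$
Call $K$ *active at $x$* if $\pi_K(\cdot,x)$ is not almost everywhere zero.

**Theorem 5.** *Let $\mathcal C=\{(\mathcal H(\mathcal K_\lambda),L_2(X))\}_{\lambda=1}^M$. The ATE is identified at a design if and only if, for almost every $x$ and all $\lambda,\mu$, some set active at $x$ lies outside $\mathcal K_\lambda\cup\mathcal K_\mu$.*

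*For $\mathcal C^{\rm inv}_\gamma$, this says that any two sets of size $\gamma$ are both met by some active set.*

By contrast, $\mathcal S_\gamma$-relevance requires one active set that meets *every* set of size $\gamma$, and such a set has at least $d-\gamma+1$ elements. If all two-element sets are active, Theorem 5 applies with $\gamma=1$ for every $d$. If no larger set is active, $\mathcal S_\gamma$-relevance fails for all $\gamma\le d-2$.

### 5.3 Causal identification with unrestricted invalid instruments

We now drop $Z$-invariance. Theorem 1 imposes no model on $\pi$. To see which first stages satisfy its condition, consider
$$\pi(Z,X)=F\{\beta_0+\beta^\top Z+h(X)\},\tag{5.1}$$
where $h$ is a fixed measurable function and $F:\mathbb R\to(0,1)$ is real-analytic and strictly increasing. The analyst need not know $F$. Call $F$ *logistic* if $F(t)=c_0+c_1\operatorname{expit}(c_2t+c_3)$ for some constants.

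**Theorem 6.** *Consider the family $\mathcal C_\gamma$ and the first stage (5.1).*

*(a) If $2\gamma>d$ and all $\beta_j\neq0$, the design is pairwise complete.*

*(b) Let $F$ be non-logistic. Suppose that $\gamma\ge2$, or that $\gamma=1$ and all $m_j\ge3$ with at most one equality. Then the design is pairwise complete for Lebesgue-almost every $(\beta_0,\beta)$.*

*(c) Let $F$ be non-logistic and let every $Q_j$ be atomless. Then the design is pairwise complete for every $\gamma\ge1$ whenever all $\beta_j\ne0$. If, in addition, $Z$ and $h$ are bounded and the density of $(Z,X)$ with respect to $Q$ is bounded above and away from zero, then $\omega<\infty$.*

*(d) Let $F$ be logistic, let $Z$ be bounded, and let $2\gamma\le d$. Then the ATE is not identified at the design, whatever $(\beta_0,\beta)$ is.*

The proof turns on the Schwarzian derivative
$$\mathsf SF=(F''/F')'-\tfrac12(F''/F')^2.$$
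Among the links considered, it is constant exactly for the logistic ones. It equals $-1-t^2/2$ for the probit link and $-(1+e^{2t})/2$ for the complementary log-log link. The logistic link is also exceptional in binary panel models, although there it is the link that permits identification (Chamberlain, 2010).

### 5.4 Causal identification with no valid instrument

Finally, let every instrument have a direct effect and modify the treatment effect. For a vector $r=(r_1,\dots,r_d)$ of positive integers, put $D_r(\mathcal K)=\sum_{K\in\mathcal K}\prod_{j\in K}(r_j-1)$. Consider the inequality
$$D_r(\mathcal K_1)+D_r(\mathcal K_2)\le r_1\cdots r_d.\tag{5.2}$$

**Theorem 7.** *Consider the single candidate $(\mathcal S,\mathcal T)=(\mathcal H(\mathcal K_1),\mathcal H(\mathcal K_2))$.*

*(a) Suppose that (5.2) holds for some $r$ with $r_j\le m_j$ for all $j$. Then there is a nonzero polynomial $R$ such that the design is complete whenever $R$ is nonzero at the values of $\pi$ on almost every $r_1\times\cdots\times r_d$ grid of distinct instrument levels. Under (5.1) with the probit link, this holds for almost every $(\beta_0,\beta)$. If every $Q_j$ is also atomless, it holds whenever all $\beta_j\ne0$.*

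*(b) Suppose that all $m_j$ are finite and that (5.2) fails at $r=(m_1,\dots,m_d)$. Then, for every $\pi$, the ATE is not identified unless the vector $\Pr(Z=\cdot\mid X)$ lies almost surely in a lower-dimensional linear subspace determined by $\pi(\cdot,X)$.*

Three cases of (5.2) are explicit.

- For binary instruments, with $\mathcal S$ of order $k$ and $\mathcal T$ of order $l$, the condition is $k+l<d$. Chen and Cui treat $l=0$.
- For $\mathcal S=\mathcal T=\mathcal S_1$, it is $\prod_j(1-1/r_j)\ge1/2$. This holds when all $r_j\ge2d$.
- For $d=2$ and additive $\mathcal S$ and $\mathcal T$, it is $(r_1-2)(r_2-2)\ge2$.

The last case applies to any two instruments, with the others treated as covariates. For finite supports, it shows that the level condition in Theorem 6(b) cannot be weakened.

## 6 Connections to existing literature

### 6.1 Instrumented difference-in-differences

Let $Z_1$ index groups and $Z_2$ index periods. An additive $\mathcal S$ expresses parallel trends. Ye et al. (2023) further assume that the conditional average effect varies with neither group nor period. An additive $\mathcal T$ allows both kinds of variation. By Theorem 7, three groups and four periods then identify the ATE for a generic first stage. Three groups and three periods generically do not, and neither do two groups with any finite number of periods.

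### 6.2 Partially linear model with invalid IV

For binary instruments and empty $X$, the regression (2.1) under $\mathcal C^{\rm inv}_\gamma$ is the union model of Sun et al. (2023). They show that their high-order relevance condition is necessary for a regular asymptotically linear estimator to exist. This does not conflict with Theorem 3, because $\hat\psi$ need not be regular or asymptotically linear. Our results show that their condition is not necessary for identification, for uniform root-$n$ accuracy, or for honest confidence sets of root-$n$ diameter.

Zhang et al. (2025) also use pairwise interactions, but assume linear direct effects, which makes every interaction moment valid. In our setting most pairwise moments may be invalid.

## 7 Discussion

Allowing for several possible violation spaces requires relevance only against two of them at a time. This leaves enough information in the first stage to accommodate effect modification by the invalid instruments.

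The results have limits. Our negative statements concern guarantees over all outcome laws, and particular laws may still identify the ATE, as under a plurality rule. Completeness implies $\omega<\infty$ when $(Z,X)$ has finite support, but not in general. The constant $\omega$ can be large, for instance near a logistic first stage. For continuous instruments, the nuisance rates are assumed, as they are in Chen and Cui (2026). We make no claim of efficiency and have not studied finite-sample performance.

# Appendix

## A Proof of Propositions

### A.1 Proof of Proposition 1

Conditioning on $(Z,X)$ replaces $A$ by $\pi$ in (3.1). By the Cauchy–Schwarz inequality, any solution has norm at least $\omega_{\lambda\mu}$.

Conversely, let $\omega_{\lambda\mu}<\infty$. Then $s+\pi\tau\mapsto\mathbb E[\tau]$ is a well-defined linear functional of norm $\omega_{\lambda\mu}$ on $\mathcal S_{\lambda\mu}+\pi\mathcal T_{\lambda\mu}$. Its Riesz representer in the closure of this space solves (3.1) and has that norm. ∎

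### A.2 Proof of Proposition 2

Fix a pair. Let $\mathcal D$ be the compact set of $(p,u,y)\in[c,1]^N\times[0,1]^N\times[-C,C]^N$ such that $|G(u)v|\ge c|v|$ for all $v$. On $\mathcal D$, define $v_1$, $v_2$, a matrix $J(u)$ and a vector $q$ by
$$\binom{v_1}{v_2}=\{G(u)^\top G(u)\}^{-1}G(u)^\top y,\qquad J(u)y=B_2v_2,\qquad q=\operatorname{diag}(p)^{-1}J(u)^\top p.$$
Evaluate these at the true values $p=\Pr(Z=\cdot\mid X)$, $u=\pi(\cdot,X)$ and $y=\xi(\cdot,X)$. For sections $s$ and $\tau$ in the two subspaces, $J(u)(s+u\tau)=\tau$. Hence
$$\sum_zp_zq_z(s_z+u_z\tau_z)=p^\top\tau,$$
so $q$ is a bounded bridge. If the pair contains $\lambda_0$, then (2.1) gives $B_1v_1=s^o$ and $B_2v_2=\tau^o$.

The map $(p,u,y)\mapsto(v_1,v_2,q)$ is smooth on a neighborhood of $\mathcal D$, and hence Lipschitz on $\mathcal D$. Extend each coordinate to a bounded Lipschitz function on $\mathbb R^{3N}$ by McShane's extension and truncation. Evaluate the extension at the estimated $(p,u,y)$ and put $\hat s=B_1\hat v_1$ and $\hat\tau=B_2\hat v_2$. These fits are bounded and lie in the required spaces. By the Lipschitz property, $e_1$ and $e_2$ are $o_p(n^{-1/4})$. ∎

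### A.3 Proof of Proposition 3

(a) Let $\nu$ be valid and put $g_a=\mathbb E[Y(a)\mid U,Z_{-\nu},X]$. By Definition 5.1(b), $\mathbb E[Y(a)\mid A,U,Z,X]=g_a$. By Definition 5.1(a), conditioning a square-integrable function of $(U,Z_{-\nu},X)$ on $(Z,X)$ gives an element of $\mathcal L_\nu$. Therefore $\mathbb E[Y(0)\mid Z,X]$ and $\tau^o=\mathbb E[\Delta\mid Z,X]$ belong to $\mathcal L_\nu$. Moreover,
$$\mathbb E[A(\Delta-\tau^o)\mid Z,X]=\mathbb E[\Pr(A=1\mid Z,U,X)(g_1-g_0-\tau^o)\mid Z,X].$$
Under the first option in Definition 5.1(c), the term with $c$ vanishes and the term with $b$ lies in $\mathcal L_\nu$. Under the second option, $g_1-g_0=\tau^o$. Thus $Z$ is an $(\mathcal L_\nu,\mathcal L_\nu)$-PIV, and $Z$-invariance gives $\tau^o\in L_2(X)$. Passing to a subset of $\nu$ of size $\gamma$ only enlarges $\mathcal L_\nu$.

(b) Rescale the four functions by a common constant so that each is bounded by $1/8$. Let $U$ be uniform on $\{-1,1\}$ and independent of $(Z,X)$. Given $(Z,X,U)$, draw independent binary variables $A$, $Y(0)$ and $Y(1)$ with
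$$\Pr(A=1\mid Z,X,U)=\pi-4U\pi(1-\pi)\tau_\nu,$$
$$\Pr\{Y(a)=1\mid Z,X,U\}=\tfrac12+s_\nu+a\tau_\nu+U/4.$$
These probabilities lie in $[0,1]$. The design is the given one, $\nu$ is valid, and $\mathbb E[\Delta\mid Z,X]=\tau_\nu$. Also $\xi=\frac12+s_\nu+\pi\tau_\nu$ and
$$\mathbb E[AY\mid Z,X]=\pi(\tfrac12+s_\nu+\tau_\nu)-\pi(1-\pi)\tau_\nu=\pi\xi.$$
The law of $O$ therefore depends only on the design and $\xi$. The same construction with $\nu'$ gives the same $\xi$ and a different ATE. ∎

## B Proof of Theorems

### B.1 Proof of Theorem 1

Assume pairwise relevance, and let $\xi=s+\pi\tau$ with $(s,\tau)\in\mathcal S_\lambda\times\mathcal T_\lambda$. Subtracting (2.1) gives $(s-s^o)+\pi(\tau-\tau^o)=0$. Hence $\mathbb E[\tau]=\mathbb E[\tau^o]=\psi$. The set of such representations depends only on the law of $O$, so $\psi$ is identified.

Conversely, suppose that $s+\pi\tau=0$ and $\mathbb E[\tau]\ne0$ for some pair $(\lambda,\mu)$. Write $s=s_1-s_2$ and $\tau=\tau_1-\tau_2$, with $(s_1,\tau_1)\in\mathcal S_\lambda\times\mathcal T_\lambda$ and $(s_2,\tau_2)\in\mathcal S_\mu\times\mathcal T_\mu$. Let $\eta$ be standard normal and independent of $(X,Z,A)$. For $i=1,2$, define a causal law by
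$$Y(a)=s_i+\pi\tau_i+\eta+(a-A)\tau_i.\tag{B.1}$$
Then $\mathbb E[Y(0)\mid Z,X]=s_i$ and $\Delta=\tau_i$, so $Z$ is a $\mathcal C$-PIV. The observed outcome $Y=s_i+\pi\tau_i+\eta$ is the same in both laws, while the ATEs differ by $\mathbb E[\tau]$. ∎

### B.2 Proof of Theorem 2

Put $\theta_{\lambda\mu}=\mathbb E[q_{\lambda\mu}Y]$. By (2.1) and (3.1), $\theta_{\lambda_0\mu}=\psi$ for every $\mu$. Every symmetric array satisfies
$$\min_\mu\theta_{\lambda_0\mu}\le\min_\lambda\max_\mu\theta_{\lambda\mu}\le\max_\mu\theta_{\lambda_0\mu},\tag{B.2}$$
where the first inequality uses $\max_\mu\theta_{\lambda\mu}\ge\theta_{\lambda\lambda_0}=\theta_{\lambda_0\lambda}$. This proves (3.2). ∎

### B.3 Proof of Theorem 3

Fix $\mu$ and a fold, and condition on the training data. Put $\varphi=\tau^o+q_\mu\epsilon$ and $f=(\hat s-s^o)+A(\hat\tau-\tau^o)$. Then
$$\hat\varphi-\varphi=\{(\hat\tau-\tau^o)-q_\mu f\}+(\hat q-q_\mu)\epsilon-(\hat q-q_\mu)f.$$
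The first term has mean zero by (3.1). The second has mean zero because $\mathbb E[\epsilon\mid Z,X]=0$. The mean of the third is at most $e_1e_2=o_p(n^{-1/2})$ in absolute value.

For every $b>0$,
$$\|\hat\varphi-\varphi\|_2\le(1+b)e_2+C\|q_\mu1\{|q_\mu|>b\}\|_2+(C^{1/4}+C)e_1.$$
Uniform integrability therefore gives $\|\hat\varphi-\varphi\|_2=o_p(1)$. By the conditional Chebyshev inequality on each fold,
$$\hat\theta_{\lambda_0\mu}=\frac1n\sum_{i=1}^n\varphi(O_i)+o_p(n^{-1/2}).$$

The variables $\varphi^2$ are uniformly integrable. Indeed,
$$\mathbb E[q_\mu^2\epsilon^21\{|q_\mu|>b\}]\le C^{1/2}\,\mathbb E[q_\mu^21\{|q_\mu|>b\}],$$
while $q_\mu^2\epsilon^21\{|q_\mu|\le b\}$ is bounded in $L_2$ and $\tau^o$ is bounded. Hence $\sigma_\mu$ is bounded, Lindeberg's condition holds, and the sample variance of $\varphi$ is $\sigma_\mu^2+o_p(1)$. The conditional Markov inequality shows that the empirical $L_2$ norm of $\hat\varphi-\varphi$ is $o_p(1)$, so $\hat\sigma_{\lambda_0\mu}=\sigma_\mu+o_p(1)$. Since $\mathbb E[\varphi]=\psi$, the statistic $\sqrt n(\hat\theta_{\lambda_0\mu}-\psi)/\hat\sigma_{\lambda_0\mu}$ is asymptotically standard normal.

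By a union bound, all $M$ intervals indexed by $\{\lambda_0,\mu\}$ contain $\psi$ with probability at least $1-\alpha-o(1)$. On this event $\psi\in\mathrm{CI}$, and (B.2) applied to $(\hat\theta_{\lambda\mu})$ bounds $|\hat\psi-\psi|$. Finally, the $\lambda$th intersection in $\mathrm{CI}$ lies in the interval indexed by $\{\lambda,\lambda_0\}$. That interval contains $\psi$ and has length at most $2z_\alpha\hat\sigma/\sqrt n$. ∎

### B.4 Proof of Theorem 4

Since $w<\omega$, some pair admits $s$ and $\tau$ with $|\mathbb E[\tau]|>w\|s+\pi\tau\|_2$. Rescale them so that $\mathbb E[\tau]>w$ and $\|s+\pi\tau\|_2\le1$. Decompose them as in Section B.1, and use (B.1) with $(s_i,\tau_i)$ replaced by $n^{-1/2}(s_i,\tau_i)$.

The two ATEs differ by more than $w/\sqrt n$. The Kullback–Leibler divergence between the two sample laws is $\|s+\pi\tau\|_2^2/2\le1/2$. By Pinsker's inequality, their total variation distance is at most $1/2$. No estimate is within $w/(2\sqrt n)$ of both ATEs, so the two error probabilities sum to at least $1/2$. ∎

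### B.5 Proof of Theorem 5

Suppose that the stated condition holds, and let $s+\pi\tau=0$ with $s\in\mathcal S_{\lambda\mu}$ and $\tau\in L_2(X)$. Work under $Q$, with an independent copy $Z'$ of $Z$. Let $\delta_j$ be the difference operator obtained by replacing $Z_j$ with $Z_j'$.

Take $K\notin\mathcal K_\lambda\cup\mathcal K_\mu$. No member of either hierarchy contains $K$, so $\prod_{j\in K}\delta_j$ annihilates every function of $(Z_{K'},X)$ with $K'\in\mathcal K_\lambda\cup\mathcal K_\mu$. It also annihilates $L_2$ limits of sums of such functions. This is because a subsequence converges $Q$-almost everywhere and each evaluation point has law $Q$. Therefore
$$\tau(X)\prod_{j\in K}\delta_j\,\pi=0\quad\text{a.s.}$$
Integrating out $Z'$ and $Z_{-K}$ gives $\tau\pi_K=0$. At almost every $x$ some such $K$ is active, so $\tau=0$.

Conversely, suppose that for some $\lambda,\mu$ all active sets lie in $\mathcal K_\lambda\cup\mathcal K_\mu$ on a set $\mathcal X_0$ of positive probability. Put $\tau=1\{X\in\mathcal X_0\}$ and $s=-\tau\sum_K\pi_K$. Each nonzero term of $s$ is bounded and belongs to $\mathcal H(\mathcal K_\lambda)$ or $\mathcal H(\mathcal K_\mu)$. We have $s+\pi\tau=0$ and $\mathbb E[\tau]>0$. Theorem 1 now gives both directions. ∎

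### B.6 Proof of Theorem 6

We first introduce notation that is also used for Theorem 7. Let $V_1,\dots,V_p$ be disjoint subvectors of $Z$, and let $W$ collect $X$ and the remaining instruments. Let $\mathcal K_1,\mathcal K_2$ be hierarchies on $\{1,\dots,p\}$. Form $\mathcal H(\mathcal K_i)$ with the $V_j$ as instruments and $W$ as covariate.

For $r=(r_1,\dots,r_p)$ and $N=\prod_jr_j$, let $H_i\subseteq\mathbb R^N$ be spanned by the $r_1\times\cdots\times r_p$ arrays that depend only on the indices in some $K\in\mathcal K_i$. Splitting each $\mathbb R^{r_j}$ into constants and contrasts shows that $\dim H_i=D_r(\mathcal K_i)$. Take orthonormal basis matrices $B_i$ of $H_i$, define $G$ by (4.1), and put
$$R(u)=\det\{G(u)^\top G(u)\}.$$
This polynomial is nonzero at $u$ exactly when $s+u\tau=0$ has only the zero solution in $H_1\times H_2$.

A *random grid* consists of $W$ and $r_j$ copies of each $V_j$, all drawn independently under $Q$. It is *nondegenerate* if the copies of each $V_j$ are distinct. Write $\pi_{\rm grid}\in\mathbb R^N$ for the values of $\pi$ on the grid.

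**Lemma B.1.** *Suppose that each $V_j$ has at least $r_j$ support points.*

*(a) If $R(\pi_{\rm grid})\ne0$ on almost every nondegenerate grid, then the design is complete for $(\mathcal H(\mathcal K_1),\mathcal H(\mathcal K_2))$.*

*(b) Under (5.1), suppose that for each nondegenerate grid, $R(\pi_{\rm grid})$ is not identically zero in $(\beta_0,\beta)$. Then the hypothesis of (a) holds for almost every $(\beta_0,\beta)$. If every $Q_j$ is atomless, it holds whenever all $\beta_j\ne0$, and does so for every fixed real value of the part of the index that depends on $W$.*

An array is *additive* if it is the sum of a function of the row and a function of the column.

**Lemma B.2.** *If $F$ is non-logistic, there is a $t_0$ with the following property. Let $x_0,x_1,x_2$ be distinct and let $y_0,\dots,y_3$ be distinct. For all sufficiently small $\varepsilon>0$, the only additive $3\times4$ arrays with*
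$$s_{il}+F(t_0+\varepsilon x_i+\varepsilon y_l)\tau_{il}=0\quad\text{for all }i,l$$
*are $s=\tau=0$.*

*Proof of (a).* Let $j\in\nu\cap\nu'$, and let $s,\tau\in\mathcal L_\nu+\mathcal L_{\nu'}$ satisfy $s+\pi\tau=0$. Neither function depends on $Z_j$, so $\tau\,\delta_j\pi=0$ a.s. Given $(Z,X)$, the event $Z_j'\ne Z_j$ has positive probability. On it, $\delta_j\pi\ne0$ because $\beta_j\ne0$ and $F$ is strictly increasing. Hence $\tau=0$. This handles all intersecting pairs for any $\gamma$, and every pair intersects when $2\gamma>d$.

*Proof of (b).* It remains to treat disjoint $\nu,\nu'$. The hypotheses allow us to order them so that $V_1=Z_\nu$ has at least three support points and $V_2=Z_{\nu'}$ has at least four. Take $r=(3,4)$ and $\mathcal K_1=\mathcal K_2=\{\emptyset,\{1\},\{2\}\}$. Then $\mathcal L_\nu+\mathcal L_{\nu'}\subseteq\mathcal H(\mathcal K_1)$.

Given a nondegenerate grid, choose vectors $b_1$ and $b_2$ so that $b_1^\top V_1$ takes three distinct values and $b_2^\top V_2$ takes four. Set $\beta_\nu=\varepsilon b_1$, $\beta_{\nu'}=\varepsilon b_2$ and $\beta_0=t_0-h(X)$, and set the other coefficients to zero. Lemma B.2 gives $R(\pi_{\rm grid})\ne0$ for small $\varepsilon$. Now apply Lemma B.1 to each of the finitely many pairs.

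*Proof of (c).* Completeness follows from the same argument and the atomless case of Lemma B.1(b).

For the bound on $\omega$, note that each $\mathcal L_\nu+\mathcal L_{\nu'}$ is contained in $\mathcal L_{\{j\}}+\mathcal L_{\{k\}}$ for some $j\ne k$. Fix such $j$ and $k$, and draw a $4\times5$ grid for $(Z_j,Z_k)$ whose first point is $(Z,X)$. On this grid $\pi$ takes the values $u_{il}=F(x_i+y_l+e)$. Here the $x_i$ are copies of $\beta_jZ_j$, the $y_l$ are copies of $\beta_kZ_k$, and $e=e(W)$ is the rest of the index. Define
$$\rho=\min\{|s+u\tau|^2:\ s,\tau\text{ additive},\ |s|^2+|\tau|^2=1\}.$$
This is a bounded continuous function of $(x_1,\dots,x_4,y_1,\dots,y_5,e)$.

We claim that $\rho>0$ almost surely for every fixed $(x_1,y_1,e)$. Suppose that $s+u\tau=0$. By Lemma B.1(b), almost surely this forces $s=\tau=0$ on the $3\times4$ subgrid $i,l\ge2$. By additivity, $s_{1l}$ and $\tau_{1l}$ are then constant over $l\ge2$. The values $u_{1l}$, $l\ge2$, are almost surely distinct, so both constants vanish. The first column is handled in the same way, and additivity gives $s_{11}=\tau_{11}=0$. This proves the claim.

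The mean of $\rho$ over the remaining draws is therefore a positive continuous function of $(x_1,y_1,e)$. It is at least some $c>0$ on a compact set containing their range. For $s,\tau\in\mathcal L_{\{j\}}+\mathcal L_{\{k\}}$, we have
$$\rho\,\tau(Z,X)^2\le\sum_{\rm grid}(s+\pi\tau)^2.$$
Taking expectations gives $c\,\mathbb E_Q[\tau^2]\le20\,\mathbb E_Q[(s+\pi\tau)^2]$. The density bounds then yield $|\mathbb E[\tau]|\le\|\tau\|_2\le C\|s+\pi\tau\|_2$ for a finite $C$. Thus $\omega<\infty$.

*Proof of (d).* Choose disjoint $\nu,\nu'$ of size $\gamma$, and write
$$\pi=c_0+c_1\operatorname{expit}\{a(Z_\nu)+b(Z_{\nu'})+e(W)\},$$
where $a$ and $b$ are linear and hence bounded. Put
$$f=\operatorname{expit}(e)\exp(a),\qquad g=\{1-\operatorname{expit}(e)\}\exp(-b).$$
Then $f\in\mathcal L_{\nu'}$ and $g\in\mathcal L_\nu$ are bounded and positive, and $\pi=c_0+c_1f/(f+g)$. The functions $\tau=f+g$ and $s=-(c_0+c_1)f-c_0g$ satisfy $s+\pi\tau=0$ and $\mathbb E[\tau]>0$. By Theorem 1, the ATE is not identified. ∎

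### B.7 Proof of Theorem 7

Use the notation of Section B.6 with $V_j=Z_j$ and $W=X$. Put $D_i=\dim H_i$, and let $\Phi$ be the standard normal distribution function.

**Lemma B.3.** *If $a_1,\dots,a_N$ are distinct and positive, the functions $t\mapsto\Phi(-a_it)$ are algebraically independent over $\mathbb C$.*

*Proof of (a).* We first show that $R$ is not the zero polynomial. For a set $E$ of grid points, let $\operatorname{rk}_i(E)$ be the rank of the corresponding rows of $B_i$. We use the matroid union theorem (Schrijver, 2003, Chapter 42). It states that the largest size of $I_1\cup I_2$, where $I_i$ indexes linearly independent rows of $B_i$, equals
$$\min_E\{N-|E|+\operatorname{rk}_1(E)+\operatorname{rk}_2(E)\}.$$

Permutations of the levels of each instrument preserve $H_i$ and act transitively on the grid. Hence the orthogonal projection $B_iB_i^\top$ has constant diagonal $D_i/N$. Its principal submatrix on $E$ has rank $\operatorname{rk}_i(E)$ and eigenvalues in $[0,1]$. Comparing rank and trace gives $\operatorname{rk}_i(E)\ge D_i|E|/N$. Since $D_1+D_2\le N$,
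$$N-|E|+\operatorname{rk}_1(E)+\operatorname{rk}_2(E)\ge N-|E|+(D_1+D_2)\frac{|E|}{N}\ge D_1+D_2.$$
Thus there are disjoint sets $I_1$ and $I_2$ indexing row bases of $B_1$ and $B_2$.

Let $u$ be the indicator of $I_2$, and suppose that $s+u\tau=0$. Then $s$ vanishes on $I_1$, so $s=0$. Next $\tau$ vanishes on $I_2$, so $\tau=0$. Therefore $R(u)\ne0$, and Lemma B.1(a) proves the first assertion.

Now let $F=\Phi$, and fix a nondegenerate grid with points $z_1,\dots,z_N$. Choose $(b_0,b)$ so that the numbers $a_i=b_0+b^\top z_i$ are distinct and positive. Along the line $(\beta_0,\beta)=(-h(X)-tb_0,-tb)$, we have $\pi_{\rm grid}=(\Phi(-a_it))_{i\le N}$. By Lemma B.3, $R(\pi_{\rm grid})$ is not identically zero on this line. Lemma B.1(b) completes the proof.

*Proof of (b).* Take the grid to be the whole support. The subspace
$$\mathcal N(x)=\{\tau\in H_2:\ \pi(\cdot,x)\tau\in H_1\}$$
has dimension at least $D_2-(N-D_1)\ge1$. Let $\tau(\cdot,x)$ be the Euclidean projection of $\Pr(Z=\cdot\mid X=x)$ onto $\mathcal N(x)$. It is bounded, and it is measurable because the projection onto the kernel of a matrix is a Borel function of the matrix.

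Then $\tau\in\mathcal H(\mathcal K_2)$, $s=-\pi\tau\in\mathcal H(\mathcal K_1)$, and $\mathbb E[\tau]=\mathbb E|\tau(\cdot,X)|^2$. This is positive unless $\Pr(Z=\cdot\mid X)\in\mathcal N(X)^\perp$ almost surely. Theorem 1 gives the conclusion. ∎

## C Proof of Lemmas

### C.1 Proof of Lemma B.1

(a) Let $s\in\mathcal H(\mathcal K_1)$ and $\tau\in\mathcal H(\mathcal K_2)$ satisfy $s+\pi\tau=0$. Each grid point has law $Q$, so the equation holds almost surely on the whole grid. Both functions are almost everywhere limits of sums of the generating functions, and $H_1$ and $H_2$ are closed. The restrictions of $s$ and $\tau$ to the grid therefore lie almost surely in $H_1$ and $H_2$.

It follows that $\tau$ vanishes at the first grid point, almost surely on the event of nondegeneracy. Given the first point, this event has positive probability, because each $V_j$ has at least $r_j$ support points. Hence $\tau=0$ almost everywhere.

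(b) The zero set of a nonzero real-analytic function $f$ on $\mathbb R^k$ is null for any product of atomless $\sigma$-finite measures. For $k=1$, the zero set is countable. For $k>1$, choose $t$ with $f(\cdot,t)\not\equiv0$. By induction, $f(v,t)\ne0$ for almost every $v$. For such $v$, the function $f(v,\cdot)$ has countably many zeros, and Fubini's theorem applies.

For each nondegenerate grid, $R(\pi_{\rm grid})$ is a nonzero analytic function of $(\beta_0,\beta)$, so it vanishes on a Lebesgue-null set. Fubini's theorem gives the first assertion.

For the second, regard $R(\pi_{\rm grid})$ as an analytic function of the $\sum_jr_j$ index contributions of the grid levels, with the rest of the index absorbed into those of $V_1$. By hypothesis, this function is not identically zero. When the rest of the index is fixed, these contributions are independent and atomless. They avoid the zero set almost surely. ∎

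### C.2 Proof of Lemma B.2

*Choice of $t_0$.* Take an open interval on which $F'>0$, and suppose that $\mathsf SF$ is constant there. Functions with the same Schwarzian derivative differ by a Möbius transformation. Thus, on a subinterval, $F$ is an invertible real Möbius transform of $t$, $\tan(ct)$ or $e^{ct}$, according as the constant is zero, positive or negative.

After clearing denominators, the identity extends to $\mathbb R$ by analyticity. The numerator and denominator have no common zero, so the denominator has no real zero. In the first case, this makes $F$ affine and hence unbounded. The second case is impossible, since every linear combination of $\sin(ct)$ and $\cos(ct)$ has a zero. In the third case, boundedness forces a denominator $k_1e^{ct}+k_2$ with $k_1k_2>0$, so $F$ is logistic.

Hence a non-logistic $F$ has a point $t_0$ with $F'(t_0)>0$ and $(\mathsf SF)'(t_0)\ne0$.

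*Passage to the limit.* Suppose that nonzero solutions exist along a sequence $\varepsilon\to0$. Each has $\tau\ne0$. By interpolation, $\tau_{il}=g(\varepsilon x_i,\varepsilon y_l)$ for a polynomial
$$g(x,y)=g_0+a(x)+b(y),\qquad\deg a\le2,\quad\deg b\le3,\quad a(0)=b(0)=0.$$
Normalize its coefficient vector to unit length and pass to a convergent subsequence. From now on, $g$ denotes the nonzero limit.

For each $\varepsilon$, the array $F(t_0+\varepsilon x_i+\varepsilon y_l)\tau_{il}=-s_{il}$ is additive. Its mixed divided differences of orders $(i,l)$ therefore vanish for $1\le i\le2$ and $1\le l\le3$. As the nodes coalesce, divided differences converge to derivatives divided by $i!\,l!$. Thus
$$\partial_x^i\partial_y^l\{F(t_0+x+y)g(x,y)\}\big|_{(0,0)}=0,\qquad1\le i\le2,\quad1\le l\le3.\tag{C.1}$$

*The limiting system.* Put $\kappa=F''/F'$, and evaluate $F$, $\kappa$ and $\mathsf SF$ at $t_0+x+y$. Define
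$$H=\frac{\partial_x\partial_y(Fg)}{F'}=\kappa g+a'(x)+b'(y).$$
By (C.1) and Leibniz's rule, $\partial_x^i\partial_y^lH(0,0)=0$ for $0\le i\le1$ and $0\le l\le2$. Direct differentiation gives $H_{xy}=\kappa''g+\kappa'(a'+b')$, so
$$H_{xy}-\kappa'H=(\kappa''-\kappa\kappa')\,g=(\mathsf SF)'\,g.\tag{C.2}$$

Evaluating (C.2) at the origin gives $g_0=0$. Differentiating (C.2) in $y$ and evaluating at the origin gives $b'(0)=0$. Then $H(0,0)=0$ gives $a'(0)=0$. Finally,
$$H_x=\kappa'g+\kappa a'+a'',\qquad H_y=\kappa'g+\kappa b'+b'',\qquad H_{yy}=\kappa''g+2\kappa'b'+\kappa b''+b'''.$$
These vanish at the origin, which gives in turn $a''(0)=0$, $b''(0)=0$ and $b'''(0)=0$. Hence $g=0$, a contradiction. ∎

### C.3 Proof of Lemma B.3

We use the theorem of Ostrowski (1946), see also Kolchin (1968). Let $\mathbb F$ be a field of meromorphic functions on $\mathbb C$ that contains the constants and is closed under differentiation. Let $f_1,\dots,f_N$ be meromorphic functions with derivatives in $\mathbb F$. If they are algebraically dependent over $\mathbb F$, then $\sum_ic_if_i\in\mathbb F$ for some constants $c_i$, not all zero.

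Take $f_i(t)=\Phi(-a_it)$ and $\mathbb F=\mathbb C(t,e^{-a_1^2t^2/2},\dots,e^{-a_N^2t^2/2})$. Suppose that $f=\sum_ic_if_i\in\mathbb F$, with the $c_i$ not all zero. Let $a$ be the smallest $a_i$ with a nonzero coefficient, and call that coefficient $c$. As $t\to+\infty$,
$$f(t)=c\,\Phi(-at)\{1+O(e^{-\delta t^2})\}$$
for some $\delta>0$. In particular, $f\ne0$.

A nonzero element of $\mathbb F$ is a ratio of finite sums $\sum_kp_k(t)e^{-b_kt^2}$, with polynomials $p_k$ and distinct real $b_k$. Keeping the leading term of each sum gives
$$f(t)=\rho(t)e^{-bt^2}\{1+O(e^{-\delta't^2})\}$$
for a nonzero rational function $\rho$, a real $b$ and some $\delta'>0$.

Comparing the two displays gives $b=a^2/2$. It also shows that $\sqrt{2\pi}\,e^{a^2t^2/2}\Phi(-at)$ differs from a rational function by an exponentially small term. The two functions then have the same asymptotic power series at infinity. For a rational function, this is its Laurent series, which converges for large $t$. For the Mills ratio, it is
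$$\sum_{k\ge0}(-1)^k(2k-1)!!\,(at)^{-2k-1},$$
which diverges for every $t$. This contradiction shows that the $f_i$ are algebraically independent over $\mathbb F$, and hence over $\mathbb C$. ∎
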